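# The law of the simplicial depth and the lowest reachable level of a depth-based risk measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost $Y$ given that the depth of a risk factor $X$ is at most $\alpha$. Armaut, Diel and Laloë asked how small $\alpha$ can be when $n$ observations are available, and left open the study of the distribution function $F$ of the depth under an unknown law. For the simplicial depth and every log-concave density on $\mathbb R^d$, we prove that $F(t\alpha)\le t^{\kappa}F(\alpha)$ for $t\ge1$ and small $\alpha$, with constants depending only on $d$. We then find the minimax rates of CCTE estimation under a regularity condition of this type and a moment condition on $Y$. Uniform consistency requires $np\to\infty$, where $p$ is the probability of the risk region. The exact additional condition is $n\alpha\to\infty$ for the simplicial depth in dimension $d\ge2$, and $n\alpha\log(np)\to\infty$ for the $h$-mode depth in any dimension. An explicit adaptive estimator attains the $h$-mode rate.

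## 1. Introduction

The conditional tail expectation measures the mean size of a loss in its worst scenarios. When a cost $Y\in\mathbb R$ is driven by a vector $X$ of risk factors, no natural order singles out these scenarios. A depth function $D$ provides one, and leads to the risk measure introduced in [1]:
$$\mathrm{CCTE}_{D,\alpha}(Y,X)=\mathbb E[Y\mid D(X)\le\alpha].$$

Armaut, Diel and Laloë [2] studied its plug-in estimator as $\alpha\to0$, and asked for the lowest level that can be reached from $n$ observations. Their theorem requires at least $\alpha\gg n^{-1/2}$, and assumes that the distribution function $F$ of $D(X)$ is $C^1$ near zero. They verified this assumption for the halfspace and simplicial depths on the line, and for the $h$-mode depth under a Gaussian model. The behaviour of $F$ under an unknown law was left as an open problem.

For the halfspace depth, $F$ is the measure of the wet part of Bárány and Larman [4]. Whether it is doubling for log-concave laws was asked in [3] and recently answered by Giannopoulos and Pafis [7]. The halfspace depth has convex central regions and is determined by one-dimensional marginals. The simplicial depth [14] is harder to handle, since it need not be quasi-concave, or even monotone on rays [22].

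Our first result, Theorem 3.3, controls the law of the simplicial depth at low levels for **all log-concave densities in all dimensions**. Near zero this law has a density, and $\alpha F'(\alpha)\le\kappa_dF(\alpha)$. This replaces the $C^1$ assumption, which already fails for the uniform law on a disc. It follows that the plug-in estimator is consistent uniformly over log-concave laws as soon as $n\alpha\to\infty$, under a moment condition on $Y$.

Our second result, Theorem 3.7, gives the minimax risk over all laws with this kind of regularity, and hence the lowest reachable level. For the simplicial depth, the plug-in estimator is rate optimal. For the $h$-mode depth [5] it is not. If the risk region contains about $np$ observations, another estimator works whenever $np\to\infty$ and $\alpha\gg1/(n\log(np))$, on any separable metric space.

Logarithmic gains of this nature are known for discrete distributions [8, 19, 20, 9]. They rest on unbiased estimation of a smooth approximation, and on moment matching for the lower bounds, as in [13]. We borrow both ideas, together with Fourier deconvolution [17], which Zhang [21] applied to discrete mixtures. Here the counts attached to different points are dependent, and the error must be small relative to a vanishing probability. The dependence is a real obstacle: for neighbour counts in metric balls, Maurer [16] showed that even the expected missing mass cannot be estimated uniformly in the dimension.

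Section 2 fixes the notation and Section 3 states the results. Section 4 discusses what remains open, and Section 5 contains the proofs.

## 2. Notations

We observe $n$ independent copies of $(Y,X)$, and $P$ is the law of $X$. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $a_+=a\vee0$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A ratio with zero denominator is set to $0$.

The *simplicial depth* on $\mathbb R^d$ is
$$SD(x)=\mathbb P\big(x\in\operatorname{conv}(X_0,\dots,X_d)\big),$$
where the $X_i$ are independent with law $P$. For $h>0$, the *$h$-mode depth* on a separable metric space $(E,\rho)$ is
$$D_h(x)=\int k(x,y)\,dP(y),\qquad k(x,y)=e^{-\rho(x,y)^2/(2h^2)}.$$
We omit the factor $(h\sqrt{2\pi})^{-1}$ used in [2], which only rescales $\alpha$.

For $D\in\{SD,D_h\}$ and $\alpha\in(0,1)$, put $F(t)=\mathbb P(D(X)\le t)$ and $\theta=\mathrm{CCTE}_{D,\alpha}(Y,X)$. The risk of an estimator, possibly randomized, is
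$$R(\hat\theta)=\mathbb E\big[|\hat\theta-\theta|\wedge1\big].$$

## 3. Estimation of the depth-based CCTE at low levels

### 3.1. General setting

Fix $\kappa\ge1$ and $\gamma\in[1/2,1]$, and let $q=1/(1-\gamma)$. Both of the following assumptions concern a single level $\alpha$.

**Assumption (H1).** $F(\alpha)>0$, and
$$F(t\alpha)\le t^\kappa F(\alpha)\quad(t\ge1),\qquad F(t\alpha)\ge\big(1-\kappa(1-t)\big)F(\alpha)\quad(0\le t\le1).$$

**Assumption (H2).** $\mathbb E[|Y|^q\mathbf 1_{D(X)\le t\alpha}]\le t^\kappa F(\alpha)$ for all $t\ge1$. For $\gamma=1$, this is read as $|Y|\le1$.

**Remark 3.1.** Assumption (H2) fixes the unit of cost and implies $|\theta|\le1$. Any nonzero $Y\in L^q$ satisfies it after division by $\|Y\|_qF(\alpha)^{\gamma-1}$.

The set of levels at which (H1) fails can be bounded for any law. Let $\kappa\ge2$, and apply the Hardy–Littlewood maximal inequality to the derivative of the monotone function $u\mapsto\log F(e^u)$. The failing levels in $[\alpha_*,1]$ then have $d\alpha/\alpha$-measure at most $(2/\kappa)\log(1/F(\alpha_*/2))$.

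The plug-in estimator $\hat\theta_{\rm pl}$ of [1, 2] computes the empirical depth $\hat D$ on one half of the sample. It then averages the $Y_i$ of the other half for which $\hat D(X_i)\le\alpha$.

**Proposition 3.2.** *Let $D\in\{SD,D_h\}$. Under (H1) and (H2),*
$$R(\hat\theta_{\rm pl})\le C\big[(nF(\alpha))^{-1/2}+(n\alpha)^{-\gamma/2}\big].$$
*The constant depends only on $\kappa$, and also on $d$ when $D=SD$.*

### 3.2. Simplicial depth under a log-concave law

**Theorem 3.3.** *For each $d\ge1$ there are constants $\alpha_d>0$, $\kappa_d\ge1$ and $C_d$ with the following properties. Let $D=SD$, and let $P$ have any log-concave density on $\mathbb R^d$.*

*(i) For $0<\alpha\le\alpha_d$ and $t\ge1$,*
$$F(t\alpha)\le t^{\kappa_d}F(\alpha).$$
*In particular, (H1) holds at all these levels with $\kappa=\kappa_d$. The function $F$ is locally Lipschitz on $(0,\alpha_d]$, and $\alpha F'(\alpha)\le\kappa_dF(\alpha)$ almost everywhere on this interval.*

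*(ii) For $0<\alpha\le\alpha_d$,*
$$\frac{\alpha}{d+1}\le F(\alpha)\le C_d\,\alpha^{1/d}.$$
*The order $\alpha^{1/d}$ is attained by the uniform law on a ball.*

*(iii) The function $SD\wedge\alpha_d$ is nonincreasing along every ray starting at $\mathbb E X$.*

Part (iii) recovers monotonicity on rays in the tail, without any symmetry of $P$.

**Corollary 3.4.** *Let $D=SD$ and $\alpha\le\alpha_d$. If $P$ has a log-concave density and (H2) holds with $\kappa=\kappa_d$, then*
$$R(\hat\theta_{\rm pl})\le C(n\alpha)^{-\gamma/2},$$
*where $C$ depends only on $d$. Conversely, if $\alpha=\alpha_n\to0$, no estimator is uniformly consistent over these laws unless $n\alpha(\log n)^{d-1}\to\infty$.*

### 3.3. The $h$-mode depth on a metric space

When $\alpha\ll1/n$, the sample may say almost nothing about whether a given point belongs to the risk region. We therefore replace the indicator of this region by a signed weight whose mean is close to that indicator.

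Fix an even Schwartz probability density $\varphi$ whose characteristic function $\hat\varphi$ is supported in $[-1,1]$. For $a>0$, $\omega\ge1$ and integers $j\ge0$, define
$$G_{a,\omega}(x)=\frac1\pi\int_{\mathbb R}\frac{\sin a\xi}{\xi}\,\hat\varphi(\xi/\omega)\,e^{\xi^2/2}\cos(x\xi)\,d\xi,\qquad g_{a,\omega}(j)=\mathbb E\,G_{a,\omega}(\chi_{2j+1}).$$
Here $\chi_\nu$ is the square root of a chi-square variable with $\nu$ degrees of freedom.

Put $m=n/8$, and extract four disjoint subsamples whose sizes are independent Poisson variables of mean $m$. If the sizes add up to more than $n$, output $0$.

Denote the first subsample by $(Y_i,X_i)$, and the risk factors of the second by $\tilde X_j$. Given the data, draw independent Bernoulli variables $B_{ij}$ with parameters $k(X_i,\tilde X_j)$, and set
$$M_i=\sum_jB_{ij},\qquad T(Y;a,\omega)=\frac1m\sum_iY_i\,g_{a,\omega}(M_i).$$
Let $T'$ be the same statistic built independently from the other two subsamples. With $a=\sqrt{2m\alpha}$, define
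$$\hat p=T'(1;a+1,1),\qquad \hat\omega^2=1+\frac1{16}\log\Big(1+\frac{n\hat p_+}{(1+n\alpha)^{3/2}}\Big),\qquad \hat\theta_{\rm dec}=\frac{T(Y;a,\hat\omega)}{T(1;a,\hat\omega)}.$$
This estimator does not use $\kappa$, $\gamma$ or $F(\alpha)$. Its rate involves
$$\Lambda(p)=\log\Big(e+\frac{np}{(1+n\alpha)^{3/2}}\Big).$$

**Theorem 3.5.** *Let $D=D_h$. Under (H1) and (H2), with $p=F(\alpha)$,*
$$R(\hat\theta_{\rm dec})\le C\big[(np)^{-1/2}+(n\alpha\Lambda(p))^{-\gamma/2}\big].$$
*The constant depends only on $\kappa$, and not on the space $E$ or the bandwidth $h$.*

**Example 3.6.** Suppose that (H1) and (H2) hold at all small levels and that $F(\alpha)\asymp\alpha^\tau$. If $0<\tau<1$, then $\hat\theta_{\rm dec}$ is consistent when $n\alpha\log n\to\infty$. If $\tau\ge1$, both estimators are consistent when $nF(\alpha)\to\infty$.

### 3.4. The lowest reachable level

Let $\mathcal C_D(\alpha,p)$ be the set of laws of $(Y,X)$ satisfying (H1), (H2) and $F(\alpha)\ge p$. Write
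$$R^*_D=\inf_{\hat\theta}\ \sup_{\mathcal C_D(\alpha,p)}R(\hat\theta).$$

**Theorem 3.7.** *Consider $SD$ on $\mathbb R^d$ with $d\ge2$, and $D_h$ on any nonzero separable normed space. There are $\kappa_0,c_0>0$ such that, for $\kappa\ge\kappa_0$, $0<\alpha\le c_0$, $\alpha^\kappa\le p\le c_0$ and all $n$,*
$$R^*_{SD}\asymp1\wedge\big[(np)^{-1/2}+(n\alpha)^{-\gamma/2}\big],$$
$$R^*_{D_h}\asymp1\wedge\big[(np)^{-1/2}+(n\alpha\Lambda(p))^{-\gamma/2}\big].$$
*For $D_h$, the numbers $\kappa_0,c_0$ are absolute and the implied constants depend only on $\kappa$. For $SD$, all of them may also depend on $d$.*

The restriction $p\ge\alpha^\kappa$ loses nothing, because (H1) implies $F(\alpha)\ge\alpha^\kappa$. Since $\Lambda(p)\sim\log(np)$ when $n\alpha$ is bounded and $np\to\infty$, we obtain the following.

**Corollary 3.8.** *Let $\alpha=\alpha_n$ and $p=p_n$ be as in Theorem 3.7. An estimator that is uniformly consistent over $\mathcal C_D(\alpha,p)$ exists if and only if $np\to\infty$ and*
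$$n\alpha\to\infty\quad\text{for }D=SD,\qquad n\alpha\log(np)\to\infty\quad\text{for }D=D_h.$$

**Remark 3.9.** The plug-in estimator does not reach the second threshold. Take atoms that are very far apart. Put mass $1/2$ on atoms of mass at most $\alpha/4$ with $Y=0$, and mass $1/2$ on atoms of mass in $[2\alpha,3\alpha]$ with $Y=1$. This law belongs to the class, and $\theta=0$. Every atom missed by the first half-sample is assigned to the risk region, so $R(\hat\theta_{\rm pl})\ge(1-3\alpha)^n/2$.

## 4. Conclusion

Log-concavity alone gives the regularity of the simplicial depth that CCTE estimation needs. Under (H1) and (H2), the lowest reachable level is now known for both the simplicial and the $h$-mode depth, and the two answers differ.

The lower bounds of Theorem 3.7 use laws with atoms, so smaller models may allow lower levels. In particular, Corollary 3.4 leaves a gap of $(\log n)^{d-1}$ within the log-concave class. Extending Theorem 3.3 to heavy-tailed laws also remains open.

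## 5. Proofs

### 5.1. Proof of Proposition 3.2

Put $p=F(\alpha)$, $r=2\kappa+2$, and
$$U(x)=\big|\sqrt{D(x)/\alpha}-1\big|,\qquad W_\lambda=(1+\lambda U)^{-r}.$$

**Lemma 5.1.** *Under (H1) and (H2), for $\lambda\ge1$,*
$$\mathbb E[|Y|W_\lambda(X)]\le Cp\lambda^{-\gamma},\qquad \mathbb E[Y^2W_\lambda(X)]\le Cp\lambda^{1-2\gamma}.$$

*Proof.* By (H1), $\mathbb P(U(X)\le u)\le Cp(u\vee u^{2\kappa})$. Hence
$$\mathbb EW_\lambda(X)\le C\sum_{i\ge0}2^{-ir}\,\mathbb P(U(X)\le2^i/\lambda)\le Cp/\lambda.$$
This settles the case $\gamma=1$. Otherwise, the same summation and (H2) give $\mathbb E[|Y|^qW_\lambda]\le\mathbb E[|Y|^qW_1]\le Cp$, and Hölder's inequality concludes. ∎

The constant cost $Y=1$ also satisfies (H2). Moreover, since $|\theta|\le1$, any real numbers $s,t$ satisfy
$$|s/t-\theta|\wedge1\le\frac2p\big(|s-p\theta|+|t-p|\big).\tag{5.1}$$
It is therefore enough to bound the error of the numerator.

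The empirical depth $\hat D(x)$ is a $U$-statistic with kernel in $[0,1]$, of order $\ell=1$ or $\ell=d+1$. Let $\lambda^2=\lfloor n/(2\ell)\rfloor\alpha$. We may assume $\lambda\ge1$, since the claim is otherwise trivial.

By Hoeffding [10, Theorem 1 and Section 5], $\hat D(x)$ obeys the Chernoff bounds of an average of $\lfloor n/(2\ell)\rfloor$ Bernoulli variables. The Kullback divergence between Bernoulli parameters $s$ and $t$ is at least $(\sqrt s-\sqrt t)^2$. Thus $x$ is misclassified with probability at most $e^{-\lambda^2U(x)^2}\le CW_\lambda(x)$.

By Lemma 5.1, replacing $\hat D$ by $D$ changes the empirical mean of $Y_i\mathbf 1_{\hat D(X_i)\le\alpha}$ by at most $Cp\lambda^{-\gamma}$ in $L^1$. The resulting average has mean $p\theta$ and variance at most $Cp/n$. Now apply (5.1). ∎

### 5.2. Proof of Theorem 3.3

We show that, along each ray, $\log SD$ decreases at least a fixed multiple as fast as the logarithm of the radial tail of $P$. Constants depend only on $d$.

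**Reduction.** Convolution with a small centred Gaussian preserves log-concavity and the mean. It approximates $P$ in total variation, and hence approximates $SD$ uniformly. The inequalities in (i) and (ii) pass to the limit at continuity points of $F$, and then everywhere by right continuity, after decreasing $\alpha_d$. Part (iii) also passes to the limit.

We may thus assume that the density is $f=e^{-V}$, with $V$ smooth and convex and $\nabla V$ Lipschitz. This justifies the differentiations under the integral sign below.

By affine invariance, take $P$ centred with identity covariance. Let $B$ be the ball of radius $1/18$ centred at $0$. The standard bounds for such densities [15, 11] give
$$f\ge c\ \text{ on }2B,\qquad f(x)\le Ce^{-c|x|}.\tag{5.2}$$
By convexity, for $o\in2B$, $y\in\mathbb R^d$ and $u\ge0$,
$$V(y+u(y-o))-V(y)\ge u\langle\nabla V(y),y-o\rangle\ge u\,(V(y)-V(o))\ge-C_0u.\tag{5.3}$$

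For $x\ne0$, let $\delta=\delta(x)>0$ be the unique solution of
$$V((1+\delta)x)=V(x)+1,$$
and put $\delta(0)=\infty$. This scale hardly depends on the centre from which it is measured.

**Lemma 5.2.** *For $o\in B$, put $x_u=x+u(x-o)$. Then*
$$V(x_u)-V(x)\ge\frac u{2\delta}-C\qquad(0\le u\le1),\tag{5.4}$$
$$V(x_u)-V(x)\le C\qquad\big(0\le u\le(\delta\wedge1)/4\big).\tag{5.5}$$
*Moreover,*
$$SD(x)\ge c\,(1+|x|)\,f(x)\,(\delta\wedge1)^d.\tag{5.6}$$

*Proof.* For $0\le v\le1$ we have $V((1+v)x)-V(x)\ge v/\delta-1-C_0$. This follows from convexity if $v\ge\delta$, and from (5.3) otherwise. Take $v=u/(2+u)$. Then
$$(1+u/2)(1+v)x=x_u+(u/2)(2o),$$
and convexity together with $V(2o)\le V(x)+C_0$ gives (5.4).

For (5.5), write $x_u=(1-u)(1+v)x+u(-o)$, where now $v=2u/(1-u)\le\delta$, and use convexity again.

For (5.6), take $y_1,\dots,y_d\in B$, and take $y_0$ in the simplex
$$\Big\{x+\sum_ju_j(x-y_j):\ u_j\ge0,\ \sum_ju_j\le(\delta\wedge1)/4\Big\}.$$
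Then $x\in\operatorname{conv}(y_0,\dots,y_d)$, and $f(y_0)\ge cf(x)$ by (5.5). Hence
$$SD(x)\ge cf(x)(\delta\wedge1)^d\int_{B^d}|\det(x-y_1,\dots,x-y_d)|\,dy.$$
The determinant is affine in $x$, and the integral depends only on $|x|$. Averaging over $x$ and $-x$ bounds it below by the integral of the absolute constant part, and by that of the absolute linear part. It is therefore at least $c(1+|x|)$. ∎

Next we fix one vertex of the random simplex. For $o\in B$ and $s>0$, let
$$\psi_o(s)=\mathbb P\big(o+s(x-o)\in\operatorname{conv}(o,X_1,\dots,X_d)\big).$$
These events decrease as $s$ increases. If a simplex contains $x\ne o$, the ray from $o$ through $x$ leaves it through one of its $d+1$ facets. Therefore
$$SD(x)\le(d+1)\,\psi_o(1).\tag{5.7}$$

**Lemma 5.3.** *There is $K=K(d)\ge1$ such that, if $K\delta\le1$, then $-\psi_o'(1)\ge c\,\psi_o(1)/\delta$ for all $o\in B$.*

*Proof.* Let $\mathcal A=\{(y_1,\dots,y_d):x\in\operatorname{conv}(o,y_1,\dots,y_d)\}$. A homothety with centre $o$ gives
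$$\psi_o(s)=s^{d^2}\int_{\mathcal A}\prod_{i=1}^df(o+s(y_i-o))\,dy.\tag{5.8}$$

We first bound $V(X_i)$ on $\mathcal A$. The set $\mathcal A$ is invariant under the map $y_i\mapsto(x+y_i)/2$ applied to one coordinate. If $V(y_i)\ge V(x)+t$, this map lowers $V(y_i)$ by at least $t/2$. A change of variables yields
$$\mathbb P\big(V(X_i)\ge V(x)+t\mid\mathcal A\big)\le2^de^{-t/2}.\tag{5.9}$$

Now take $s=1+K\delta\le2$, and set $\Delta_i=V(o+s(y_i-o))-V(y_i)$. By (5.3), $\Delta_i\ge-C_0$.

Consider $y\in\mathcal A$ such that $V(y_i)\le V(x)+K/4$ for all $i$. Write $x=\lambda_0o+\sum_i\lambda_iy_i$ as a convex combination. The same weights express $x_{K\delta}$ in terms of $o$ and the points $o+s(y_i-o)$. Thus (5.4) and convexity give
$$K/2-C\le V(x_{K\delta})-V(x)\le C_0+K/4+\sum_i\lambda_i\Delta_i.$$
Since each $\Delta_i\ge-C_0$, it follows that $\sum_i\Delta_i\ge K/4-C$.

On the rest of $\mathcal A$, use (5.9) and $\sum_i\Delta_i\ge-dC_0$. Then (5.8) gives
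$$\psi_o(1+K\delta)\le C\big(e^{-K/4}+e^{-K/8}\big)\psi_o(1),$$
with $C$ independent of $K$. Fix $K$ so that the right side is at most $\psi_o(1)/2$.

Finally, let $1\le s\le2$. By (5.3), the homothety with centre $o$ and ratio $s$ multiplies $P^{\otimes d}$-probabilities by at most $C$. Applying it to the difference of two of the nested events gives
$$\psi_o(s)-\psi_o(s(1+\varepsilon))\le C\big(\psi_o(1)-\psi_o(1+\varepsilon)\big).$$
Letting $\varepsilon\downarrow0$, we get $|\psi_o'(s)|\le C|\psi_o'(1)|$. Hence
$$\tfrac12\psi_o(1)\le\int_1^{1+K\delta}|\psi_o'(s)|\,ds\le CK\delta\,|\psi_o'(1)|.\qquad∎$$

**Lemma 5.4.** *There is $\delta_0=\delta_0(d)\in(0,1]$ such that, if $\delta(x)\le\delta_0$, then*
$$-\frac d{ds}\log SD(sx)\Big|_{s=1}\ge\frac c{\delta(x)}.$$

*Proof.* Let $A(y)=\langle\nabla V(y),y\rangle+C_0$. By (5.3), $A\ge0$. Applying (5.3) with the point $-o$ also gives
$$\langle\nabla V(y),y-o\rangle\le2A(y)\qquad(o\in B).$$
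Differentiating (5.8), we obtain
$$-\psi_o'(1)\le2\,\mathbb E\Big[\sum_{i=1}^dA(X_i)\,\mathbf 1_{x\in\operatorname{conv}(o,X_1,\dots,X_d)}\Big].$$

Similarly, $SD(sx)=s^{d(d+1)}\int\mathbf 1_{x\in\operatorname{conv}(y_0,\dots,y_d)}\prod_if(sy_i)\,dy$, so that
$$-\frac d{ds}SD(sx)\Big|_{s=1}+(d+1)(d+C_0)SD(x)=\mathbb E\Big[\sum_{i=0}^dA(X_i)\,\mathbf 1_{x\in\operatorname{conv}(X_0,\dots,X_d)}\Big].$$
Because $A\ge0$, we may drop the term $i=0$ and restrict to $X_0\in B$. The right side is then at least
$$\frac12\int_B-\psi_o'(1)\,dP(o)\ge\frac c\delta\,SD(x),$$
by Lemma 5.3, (5.7) and (5.2). For small $\delta$, this absorbs the term $(d+1)(d+C_0)SD(x)$. ∎

**End of the proof.** If $\delta(x)>\delta_0$, then (5.3) gives $V(x)\le V(0)+1/\delta_0$. By (5.6), $SD(x)$ is then larger than some $\alpha_1=\alpha_1(d)>0$. Hence Lemma 5.4 applies throughout $\{SD\le\alpha_1\}$. Along each ray from $0$, the depth starts above $\alpha_1$, and decreases strictly to $0$ once it has reached $\alpha_1$. This proves (iii).

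For a unit vector $\xi$ and $\alpha\le\alpha_1$, let $x_\alpha(\xi)$ be the unique point of depth $\alpha$ on the ray of direction $\xi$. In polar coordinates,
$$F(\alpha)=\int_{S^{d-1}}Q(x_\alpha(\xi))\,d\xi,\qquad Q(x)=|x|^d\int_1^\infty s^{d-1}f(sx)\,ds.$$

Suppose that $\delta\le\delta_0$. Then $f((1+u)x)\asymp f(x)$ for $0\le u\le\delta$, and $f((1+u)x)\le e^{-u/\delta}f(x)$ for $u\ge\delta$. Consequently,
$$Q(x)\asymp|x|^df(x)\,\delta,\qquad-\frac d{ds}\log Q(sx)\Big|_{s=1}=\frac{|x|^df(x)}{Q(x)}\le\frac C\delta.\tag{5.10}$$
By Lemma 5.4, there is $\kappa=\kappa(d)$ such that $SD^\kappa/Q$ is nonincreasing along rays in $\{SD\le\alpha_1\}$. Thus $Q(x_{t\alpha})\le t^\kappa Q(x_\alpha)$ for $\alpha\le t\alpha\le\alpha_1$. Integrating over $\xi$ gives $F(t\alpha)\le t^\kappa F(\alpha)$ in this range.

Every point of a halfspace of probability $\alpha/(d+1)$ has depth at most $\alpha$, because a simplex containing it has a vertex in that halfspace. This is the lower bound in (ii).

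If $\alpha\le\alpha_1/2$ and $t\alpha>\alpha_1$, then $t\ge2$ and
$$F(t\alpha)\le1\le CF(\alpha_1)\le Ct^\kappa F(\alpha).$$
Increasing $\kappa$ absorbs $C$ and proves the inequality in (i). Applied at the level $t\alpha$ with $t\le1$, it gives $F(t\alpha)\ge t^{\kappa_d}F(\alpha)$, and hence the second half of (H1).

By (5.10), (5.2) and (5.6), $Q(x)^d\le C(1+|x|)f(x)\delta^d\le C\,SD(x)$ on $\{SD\le\alpha_1\}$. This is the upper bound in (ii).

It remains to treat the uniform law on the unit ball. We may assume $d\ge2$, since the bounds in (ii) match for $d=1$. Let $S=\operatorname{conv}(X_0,\dots,X_d)$, and let $(\lambda_i)$ be uniform barycentric weights independent of the $X_i$. Then
$$\mathbb E\big[SD(X)\mathbf 1_{1-|X|^2\le t}\big]=C\,\mathbb E\big[\operatorname{vol}(S)\mathbf 1_{1-|\sum\lambda_iX_i|^2\le t}\big],$$
$$1-\Big|\sum_i\lambda_iX_i\Big|^2=\sum_i\lambda_i(1-|X_i|^2)+\sum_{i<j}\lambda_i\lambda_j|X_i-X_j|^2.$$
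By symmetry, suppose that $\lambda_0$ is the largest weight. The event then forces $1-|X_0|^2\le Ct$, and $\lambda_j\le Ct|X_j-X_0|^{-2}$ for $j\ge1$.

We have $\operatorname{vol}(S)\le\prod_{j\ge1}|X_j-X_0|$ and $\sup_x\mathbb E|X-x|^{-1}<\infty$. The expectation above is therefore at most $Ct^{d+1}$. The shell $\{1-|x|^2\le t\}$ has probability of order $t$, so Markov's inequality gives $F(Ct^d)\ge ct$. ∎

### 5.3. Proof of Corollary 3.4

The upper bound follows from Proposition 3.2 and Theorem 3.3.

For the converse, let $L=\log(1/\alpha)$, and let $f(x)$ be proportional to $e^{-L(|x|-1)_+}$. The proof of (5.6) uses only convexity and (5.2), so it applies to $f$. Since $\delta(x)\ge1/(L|x|)$, we get $SD(x)\ge cf(x)L^{-d}$ for $|x|\le3$. For $|x|>3$ we have $f(x)\le C\alpha^2$.

Thus $\{SD\le\alpha\}\subset\{f\le C\alpha L^d\}$, and radial integration gives $F(\alpha)\le C\alpha L^{d-1}$.

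The costs $Y=\pm\mathbf 1_{SD(X)\le\alpha}$ give $\theta=\pm1$. They produce the same data when no observation falls in the risk region. Uniform consistency therefore requires $n\alpha L^{d-1}\to\infty$. This forces $L\le2\log n$ eventually, and the claim follows. ∎

### 5.4. Proof of Theorem 3.5

The four Poisson sizes add up to more than $n$ with probability at most $2/n$. We may therefore work with untruncated Poisson samples. Put
$$b=1+a,\qquad s(x)=\sqrt{2mD(x)},\qquad N=\frac{np}{(1+n\alpha)^{3/2}}\asymp\frac{mp}{b^3},\qquad\Lambda=\log(e+N).$$
Note that $|s-a|=aU$. The theorem is trivial if $a^2\Lambda<1$. We assume $a^2\Lambda\ge1$, so that $b/a\le2\sqrt\Lambda$.

The first lemma limits the influence of one observation on the points of low depth.

**Lemma 5.5.** *For $v\ge0$ in $L^2(P)$, let $\mathcal Kv(y)=\int v(x)k(x,y)\,dP(x)$. Then*
$$\sup_y\mathcal Kv(y)\le\Big(\int v\,dP\Big)\wedge\Big[\Big(\int v\,dP\Big)^{1/2}\Big(\int v^2D\,dP\Big)^{1/4}\Big].$$

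*Proof.* The first bound follows from $k\le1$. The triangle inequality gives $k(x,y)^2k(x',y)^2\le k(x,x')$. Hence
$$\Big(\int v(x)k(x,y)^2dP(x)\Big)^2\le\iint v(x)v(x')k(x,x')\,dP(x)\,dP(x')\le\int v^2D\,dP,$$
where the last step uses $2v(x)v(x')\le v(x)^2+v(x')^2$. The Cauchy–Schwarz inequality concludes. ∎

Let $M(x)$ denote the count $M_i$ when $X_i=x$. It is Poisson with mean $s(x)^2/2$.

**Lemma 5.6.** *Let $a'\in\{a,b\}$, $g=g_{a',\omega}$ and $\Delta g(j)=g(j+1)-g(j)$. If $\zeta$ has density $\varphi$, then*
$$\mathbb E\,g(M(x))=\mathbb P\big(|s(x)+\zeta/\omega|\le a'\big).\tag{5.11}$$
*Moreover,*
$$\|g(M(x))\|_2\le Ce^{\omega^2}\Lambda^CW_1(x),\qquad\|\Delta g(M(x))\|_2\le\frac{Ce^{\omega^2}\Lambda^C}{b}\,\frac{W_b(x)}{(1+bU(x))^2}.\tag{5.12}$$

*Proof.* Write $s=s(x)$ and $M=M(x)$, and let $Z_\nu$ be a standard Gaussian vector in $\mathbb R^\nu$. By the Poisson mixture representation of the noncentral chi-square law, $\chi_{2M+\nu}$ has the law of $|Z_\nu+se_1|$.

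We have $G:=G_{a',\omega}=\mathbf 1_{[-a',a']}*\phi_\omega$, where $\hat\phi_\omega(\xi)=\hat\varphi(\xi/\omega)e^{\xi^2/2}$. As $G$ is even, $\mathbb Eg(M)=\mathbb EG(s+Z_1)$. Gaussian convolution cancels the factor $e^{\xi^2/2}$, which proves (5.11).

Fix an integer $l\ge2$. Integration by parts bounds $|\phi_\omega(z)|$ and $|\phi_\omega'(z)|$ by $C_le^{\omega^2}(1+|z|)^{-l-1}$. For $z>0$, it follows that
$$|G(z)|\le C_le^{\omega^2}(1+(z-a)_+)^{-l},\qquad\frac{|G'(z)|}z\le\frac{C_le^{\omega^2}}b(1+|z-a|)^{-l}.$$
For the second bound, use $G'(z)=\phi_\omega(z+a')-\phi_\omega(z-a')$. When $z\ge1$, note that $b\le2z(1+|z-a|)$. When $z<1$, use $G'(0)=0$ and the bound on $\phi_\omega'$.

Since $\chi_2^2$ is exponential with mean $2$, an integration by parts gives
$$\Delta g(j)=\mathbb E\big[G'(\chi_{2j+3})/\chi_{2j+3}\big].$$
Now apply Jensen's inequality and the bound $\big||Z_\nu+se_1|-s\big|\le|Z_\nu|$ for $\nu=1,3$. They show that the two estimates above, evaluated at $z=s$ and with a larger $C_l$, bound $\|g(M)\|_2$ and $\|\Delta g(M)\|_2$ respectively.

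Finally, take $l=r+2$. Then (5.12) follows from $1+bU\le(b/a)(1+aU)$, from $b/a\le2\sqrt\Lambda$, and from $W_1\ge2^{-r}$ on $\{s\le a\}$. ∎

**Variance.** Fix $\omega\ge1$, and let $T=T(Y;a',\omega)$. Condition on the Poisson process $\eta$ of the $\tilde X_j$. By (5.12) and Lemma 5.1,
$$\mathbb E\operatorname{Var}(T\mid\eta)=m^{-1}\mathbb E[Y^2g(M(X))^2]\le Ce^{2\omega^2}\Lambda^Cp/m.$$

Let $\mu(x)=\mathbb E[Y\mid X=x]$ and $\Psi(\eta)=\mathbb E[T\mid\eta]$. Adding a point $y$ to $\eta$ changes $\Psi$ by
$$\nabla_y\Psi=\int\mu(x)\,k(x,y)\,\mathbb E[\Delta g(M(x))\mid\eta]\,dP(x).$$
The Poincaré inequality for Poisson processes [12, Theorem 18.7] states that $\operatorname{Var}\Psi\le m\int\mathbb E(\nabla_y\Psi)^2dP(y)$. Put $v=|\mu|W_b(1+bU)^{-2}$. Minkowski's inequality and (5.12) give
$$\operatorname{Var}\Psi\le Ce^{2\omega^2}\Lambda^C\frac m{b^2}\int(\mathcal Kv)^2dP\le Ce^{2\omega^2}\Lambda^C\frac m{b^2}\,\big(\sup\mathcal Kv\big)\int vD\,dP.$$

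Since $D\le\alpha(1+bU)^2$, Lemma 5.1 yields
$$\int v\,dP\le Cpb^{-\gamma},\qquad\int vD\,dP\le C\alpha pb^{-\gamma},\qquad\int v^2D\,dP\le C\alpha pb^{1-2\gamma}.$$
Also $m\alpha\le b^2$, so $\alpha b/p\le C/N$. By Lemma 5.5,
$$\sup\mathcal Kv\le Cpb^{-\gamma}\big(1\wedge(\alpha b/p)^{1/4}\big)\le Cpb^{-\gamma}e^{-\Lambda/4}.$$
Altogether,
$$\frac{\sqrt{\operatorname{Var}T}}p\le Ce^{\omega^2}\Lambda^C\sigma,\qquad\sigma:=(np)^{-1/2}+b^{-\gamma}e^{-\Lambda/8}.\tag{5.13}$$

**Bias.** For $a'=a$, the right side of (5.11) differs from $\mathbf 1_{s\le a}$ by at most $\mathbb P(|\zeta|\ge\omega|s-a|)\le CW_{a\omega}$. If $a\omega\ge1$, Lemma 5.1 gives $|\mathbb ET-p\theta|\le Cp(a\omega)^{-\gamma}$.

The variable $\hat\omega$ is independent of the first two subsamples. Conditioning on it and using (5.1), we get
$$R(\hat\theta_{\rm dec})\le Ca^{-\gamma}\,\mathbb E\hat\omega^{-\gamma}+C\Lambda^C\sigma\,\mathbb Ee^{\hat\omega^2}.\tag{5.14}$$
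The event $a\hat\omega<1$ is covered by the first term, because the loss is at most $1$.

**Choice of $\hat\omega$.** By (5.11), $\mathbb E\hat p\ge c_1p$, where $c_1=\mathbb P(|\zeta|\le1)>0$. By (5.12), $\mathbb E|\hat p|\le C\Lambda^Cp$. Jensen's inequality then gives $\mathbb Ee^{\hat\omega^2}\le C\Lambda^Ce^{\Lambda/16}$.

If $N\le1$, then $\Lambda\le2$, and (5.14) is the desired bound.

If $N>1$, then $np\asymp Nb^3$ implies $\sigma\le Cb^{-\gamma}e^{-\Lambda/8}$. By (5.13) and Chebyshev's inequality,
$$\mathbb P(\hat p<c_1p/2)\le C\Lambda^Ce^{-\Lambda/4}.$$
Outside this event, $\hat\omega^2\ge c\Lambda$. Hence both terms in (5.14) are at most $Ca^{-\gamma}\Lambda^{-\gamma/2}$. Since $a^2=n\alpha/4$, the proof is complete. ∎

### 5.5. Proof of Theorem 3.7

The upper bounds follow from Proposition 3.2 and Theorem 3.5, because both rates decrease with $p$. For the lower bounds, we use Le Cam's two-point method and its version for mixtures [18, Chapter 2].

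**A membership criterion.** Let $p\ge(2\alpha)^\kappa$. Suppose that a law satisfies, for some $A\ge1$:

- $F(\alpha)\ge p$ and $\mathbb P(D(X)<1/2)\le Ap$;
- $\mathbb P(|D(X)/\alpha-1|\le u)\le Aup$ for $0<u\le1$;
- $\mathbb E|Y|^q\le p$, or $|Y|\le1$ if $\gamma=1$.

Then it belongs to $\mathcal C_D(\alpha,p)$ whenever $\kappa\ge A$. Indeed, the second condition gives (H1) for $t\le2$, and the first gives it for $2\le t<1/(2\alpha)$. For larger $t$, we have $t^\kappa p\ge1$. Assumption (H2) is immediate.

All the laws below contain a *filler* of mass $p$ and depth at most $\alpha/2$. The mass not otherwise assigned goes to a *bulk* atom of depth at least $1/2$. The cost is zero unless specified.

For $SD$, the filler is uniform on an arc of a circle, and the bulk lies elsewhere on that circle. For $D_h$, the filler consists of atoms of mass at most $\alpha/4$. Unless a distance is specified, the atoms for $D_h$ are placed on a line, so far apart that their contributions to each other's depth are as small as required.

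**Step 1: the term $(np)^{-1/2}$.** Replace $p$ by $p\vee(2\alpha)^\kappa$, which is at most $2^\kappa p$. Use only the bulk and the filler. On the filler, let $Y\in\{-1,1\}$ have mean $\pm\varepsilon$, where $\varepsilon=\frac12(1\wedge(np)^{-1/2})$.

The criterion holds and $\theta=\pm\varepsilon$. The two sample distributions have Kullback divergence at most $Cnp\varepsilon^2\le C$. Hence $R_D^*\ge c\varepsilon$.

This also settles $n<20$. In the remaining steps we may assume $p\ge\alpha$: raising $p$ to $\alpha$ shrinks the class, and $1\le\Lambda\le2$ in that range. For a small $\varepsilon$ to be chosen, put $\beta=(2\varepsilon)^{\gamma-1}$. A cost of absolute value $\beta$ on a set of mass at most $2\varepsilon p$ satisfies the moment condition.

**Step 2: the second term for $SD$.** Let $\varepsilon=\varepsilon_0(1\wedge(n\alpha)^{-1/2})$, with $\varepsilon_0$ small. On the unit circle of a plane in $\mathbb R^d$, place:

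- the filler on a short arc around the angle $3\pi/4$;
- an atom of mass $1/3$ at $(0,1)$, and the bulk at $(0,-1)$;
- mass $\varepsilon p$ uniformly on a short arc $\Gamma$ around $(1,0)$, with cost $\beta$.

Add an atom of small mass $w$ at $z=(2,0)$. The filler has depth $0$, and the two large atoms have depth greater than $1/2$.

Almost surely, a point $x\in\Gamma$ lies in the random simplex exactly when its vertices include $z$ and a point on each side of the line through $z$ and $x$. This has probability $w\,\Pi(w,l)$, where $l=1/3+p+O(\varepsilon p)$ is the mass above that line. Here $\Pi$ is a polynomial that is bounded below for $0\le w\le1/10$ and $1/3\le l\le1/2$.

Choose $w_0\asymp\alpha$ with $w_0\Pi(w_0,1/3+p)=\alpha$, and take $w=w_0(1\pm\varepsilon)$. On $\Gamma$,
$$SD/\alpha=1\pm\varepsilon+O(c_0\varepsilon).$$
The depth of $z$ exceeds these values of $SD$ by at least $3^{-d}w$. It is therefore at least $(1+c)\alpha$ if $\varepsilon_0$ is small.

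For small $c_0$, the criterion holds with $A=A(d)$. One law has $\theta=0$, and the other has $\theta\ge\beta\varepsilon/2\ge c\varepsilon^\gamma$. The Kullback divergence between the samples is at most $Cn\alpha\varepsilon^2\le C$. This proves the result for $SD$.

**Step 3: the second term for $D_h$, with few atoms.** Let $\lambda=2n\alpha$, and let $L$ be the smallest even integer not less than $C_1\Lambda\vee(\varepsilon_0^2\lambda)^{-1}$. Put
$$\varepsilon=(\lambda L)^{-1/2}\le\varepsilon_0,\qquad J=\lfloor\varepsilon p/\alpha\rfloor.$$
The absolute constants $C_1$, $1/\varepsilon_0$ and $J_0$ will be chosen large in Step 4. Since $\varepsilon\asymp1\wedge(n\alpha\Lambda)^{-1/2}$, we must prove that $R^*_{D_h}\ge c\varepsilon^\gamma$.

Suppose first that $J<J_0$. Add an atom of mass $w=\varepsilon p/(4J_0)\le\alpha/4$ and cost $\beta$. Add a second atom of mass $2\alpha(1\pm\varepsilon)$, at the distance from the first for which $k=(\alpha-w)/(2\alpha)$.

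Up to an arbitrarily small error, the first atom has depth $\alpha\pm\varepsilon(\alpha-w)$. The second has depth at least $3\alpha/2$. The criterion holds, and the two values of $\theta$ differ by at least $c\varepsilon^\gamma$. The Kullback divergence is at most $Cn\alpha\varepsilon^2\le C$, which gives the claim.

**Step 4: many atoms.** Suppose that $J\ge J_0$. Set $\ell=L/12$, $t_0=\lambda\vee\ell$ and $\Delta=\sqrt{t_0\ell}$. Define
$$t(x)=t_0-\Delta\cos(x_0+x)\ge0,\qquad x\in[-\pi,\pi],$$
where $x_0\in(0,\pi/2]$ is chosen so that $t(0)=\lambda$. Then
$$\sqrt{\lambda\ell}\le\Delta\sin x_0\le\sqrt{2\lambda\ell},\qquad0\le\Delta\cos x_0\le\ell.\tag{5.15}$$

Let $x$ have density $v$ proportional to $(\sin(Lx/2)/\sin(x/2))^6$ on $[-\pi,\pi]$. This is a cosine polynomial $\sum_{j<3L}v_j\cos jx$ with $v_j\ge0$. It satisfies
$$v(0)\ge cL,\qquad v(\pi)=0,\qquad v(x)\le CL(1+L|x|)^{-6}.$$
Given $x$, draw a sign $\sigma$ with mean $-\sin(4Lx)$, and write $t=t(x)$. We claim that, for small $\varepsilon_0$,
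$$\mathbb E(t/\lambda-1)^2\le C\varepsilon^2,\qquad\mathbb P(|t/\lambda-1|\le u)\le Cu/\varepsilon,\qquad\mathbb E[(t/\lambda)\sigma\mathbf 1_{t\le\lambda}]\ge c.\tag{5.16}$$

The first bound holds because (5.15) gives $|t/\lambda-1|\le\varepsilon L|x|+(\varepsilon Lx)^2$.

For the second, let $y\in[0,\pi]$ satisfy $\cos y=\cos(x_0+x)$. Its density is at most $CL$, and $|t-\lambda|\ge\Delta\sin(x_0)|y-x_0|/\pi$. Now use (5.15).

For the third, direct integration gives
$$\mathbb E[\sigma\mathbf 1_{x\le0}]=\sum_jv_j\frac{(1-(-1)^j)\,4L}{16L^2-j^2}\ge\frac{v(0)-v(\pi)}{4L}\ge c.$$
Almost surely, $t\le\lambda$ exactly when $-2x_0\le x\le0$. Either $x_0=\pi/2$ or $Lx_0\ge1/\varepsilon$, so $\mathbb P(x<-2x_0)\le C\varepsilon$. Together with the first bound, this proves (5.16).

*The priors.* Draw independent copies $(t_j,\sigma_j)$ for $1\le j\le J$. Add $J$ distant atoms, at fixed locations, with masses $t_j/(2n)=\alpha t_j/\lambda$. Under the hypothesis $\pm$, their costs are $\pm\beta\sigma_j$.

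If $J_0$ is large and $\varepsilon_0$ is small, the following inequalities hold together with probability at least $9/10$:
$$\sum_j\frac{t_j}\lambda\le2J,\qquad\sum_j\frac{t_j}\lambda\sigma_j\mathbf 1_{t_j\le\lambda}\ge cJ,\qquad\#\Big\{j:\Big|\frac{t_j}\lambda-1\Big|\le u\Big\}\le\frac{CJu}\varepsilon\ \text{ for all }u>0.$$
The first two follow from Chebyshev's inequality. The third follows from Daniels' inequality [6]: for a continuous law, the empirical distribution function exceeds $20$ times the true one somewhere with probability at most $1/20$.

The third inequality keeps every mass at relative distance at least $\varepsilon/(CJ)$ from $\alpha$. If the atoms are far enough apart, passing from masses to depths therefore moves none of them across $\alpha$, and changes their distances to $\alpha$ by a factor of at most $2$. On this event, the criterion holds with an absolute $A$, and $\pm\theta\ge c\beta J\alpha/p\ge c\varepsilon^\gamma$.

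*The distance between the mixtures.* Suppose that we observe independent Poisson counts at the atoms, with means $2n$ times their masses, and that all the costs are revealed. If the bulk mass is negative, set it to zero.

First replace the bulk count by an independent Poisson variable of mean $2n(1-p)-J\,\mathbb Et\ge n$. Poisson laws with means $u$ and $u'$ are at total variation distance at most $|u-u'|/\sqrt{u'}$. Under each hypothesis, the replacement thus costs at most
$$C\sqrt J\,\varepsilon\lambda/\sqrt n\le C\sqrt{\varepsilon p/L}\le1/10.$$

The observations at different atoms are now independent. Let $\pi_t$ denote the Poisson law of mean $t$. For one of the $J$ atoms, the distance between the two hypotheses is
$$\tau=\sum_{i\ge0}\Big|\int\pi_{t(x)}(i)\sin(4Lx)\,v(x)\,dx\Big|.$$
We have $\sum_i\pi_t(i)\pi_{t'}(i)/\pi_{t_0}(i)=e^{(t-t_0)(t'-t_0)/t_0}$. By the Cauchy–Schwarz inequality,
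$$\tau^2\le\sum_{j\ge0}\frac1{j!\,t_0^j}\Big(\int(t(x)-t_0)^j\sin(4Lx)\,v(x)\,dx\Big)^2.$$
The terms with $j<L$ vanish, because all frequencies of $\sin(4Lx)v(x)$ exceed $L$. Since $\Delta^2/t_0=\ell$,
$$\tau^2\le\sum_{j\ge L}\ell^j/j!\le(e\ell/L)^L\le4^{-L}.$$

Finally, $J\le2np\,\varepsilon/\lambda$. If $\lambda\ge1$, then $\varepsilon/\lambda\le\lambda^{-3/2}$. If $\lambda<1$, then $\varepsilon/\lambda=\varepsilon^3L\le L$. In both cases $J\le CLe^\Lambda$, so $J\tau\le1/10$ for large $C_1$. The two mixtures are therefore at total variation distance at most $3/10$.

Given an estimator, apply it to $n$ points taken in random order from the Poisson sample, and use its sign as a test. The two error probabilities of this test add up to at least $7/10$. Under each hypothesis, the prior event fails with probability at most $1/10$. On that event, fewer than $n$ points are available with probability at most $2/n\le1/10$. Hence some law in $\mathcal C_{D_h}(\alpha,p)$ satisfies $\mathbb P(|\hat\theta-\theta|\ge c\varepsilon^\gamma)\ge3/20$. ∎
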